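# The Price of Permutation Invariance in Online Learning of Large Margin Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.**

The perceptron stops after a number of updates that depends only on the margin, but its solution depends on the order of the training examples. The solution of the support vector machine does not. We ask whether one online algorithm can combine a small number of updates with independence of the order.

It cannot. There is a constant margin such that every online algorithm whose final state is invariant under permutation and repetition of the examples needs $2^{\Omega(n^{1/4})}$ updates on some sample in $\mathbb R^n$ with that margin. For a mistake-driven algorithm all these updates are mistakes, whereas the perceptron makes $O(1)$. The bound holds for arbitrary hypotheses and unlimited computation, and $2^{O(n)}$ mistakes are sufficient.

We also show that a regularizer for large margin data must have superpolynomially many optimal values or superpolynomially many ties.

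## 1. Introduction

Graepel, Herbrich and Shawe-Taylor (2005) divide compression schemes according to whether they are invariant under permutation and repetition of the examples. Their main invariant scheme is the support vector machine (SVM). Their non-invariant schemes are mistake-driven online algorithms such as the perceptron, which makes at most $1/\gamma^2$ mistakes on unit vectors with margin $\gamma$ (Novikoff, 1962). Is this division forced? Could a better update rule keep a reasonable mistake bound and arrive at the same solution for every training sequence?

Mistake-driven algorithms can be invariant. The closure algorithm for intersection-closed classes is an example (Helmbold et al., 1990), and so is identification by enumeration (Gold, 1967). Order independence has long been studied in inductive inference (Blum and Blum, 1975), and preference orders on hypotheses underlie the compression schemes of Darnstädt et al. (2016). A recent preprint (arXiv:2612.28764) characterizes order invariance for natural gradient updates.

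The closest lower bounds we know concern list replicability and rest on the Borsuk–Ulam theorem (Chase et al., 2024). Zhang (2026) relates that notion to conservative rules and priority orders for finite classes. For large margin classification in $\mathbb R^n$, Blondal et al. (2025) show that the optimal list size lies between $n/2+1$ and $n$. A reduction to list size therefore cannot give more than a linear bound, and we are not aware of any superlinear bound for our question.

We prove a lower bound of $2^{\Omega(n^{1/4})}$, stated in Section 2. In Section 3 we show that an invariant algorithm is a compression scheme whose states carry a bounded integer rank. Section 4 contains the main step: if typical large margin subsets of a set have low rank, then so does almost the whole set. In Section 5 we conclude that a single state would have to accept both labels of one input.

## 2. Learning Task and Notation

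We study binary classification of unit vectors in $\mathbb R^n$.

**Definition 1 (Sample and margin).** An *example* is a pair $z=(x,y)$ with $\|x\|=1$ and $y\in\{-1,+1\}$. A *sample* is a finite set of examples. It *has margin* $\gamma$ if some unit vector $w$ satisfies $y\langle w,x\rangle\ge\gamma$ for all its members.

**Definition 2 (Online algorithm).** An *online algorithm* consists of an arbitrary set of states, an initial state, a classifier $h_\omega$ for each state $\omega$, and a function $\mathcal U$ that maps an example and a state to the next state. The state $\omega$ *accepts* $z=(x,y)$ if
$$h_\omega(x)=y\quad\text{and}\quad\mathcal U(z,\omega)=\omega .$$
Each presentation of an example that the current state does not accept is an *update*. The algorithm is *mistake-driven* if every correctly classified example is accepted, so that updates and mistakes coincide.

Taking the states to be the hypotheses gives Definitions 9 and 10 of Graepel et al. (2005). A state may also be a weight vector, a vector of expansion coefficients or a version space.

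**Definition 3 (Invariance and update bound).** A *run on* $S$ presents a finite sequence of examples from $S$, starting in the initial state. It has *converged* if its last state accepts all of $S$. At margin $\gamma$, the algorithm

1. is *invariant* if, for each sample with margin $\gamma$, all converged runs end in the same state;
2. has *update bound* $M$ if no run on a sample with margin $\gamma$ contains more than $M$ updates.

Only converged runs are compared. This is a weaker demand than invariance of the result of every training sequence under permutation and repetition.

**Example 1 (Enumeration).** For $k=1,2,\dots$ take a $2^{-k}$-net of the unit sphere with at most $(3\cdot2^k)^n$ points, and list the nets one after another. Predict with the current vector of the list and move to the next one after each mistake. Every converged run ends at the first vector consistent with the sample, so the algorithm is invariant. A sample with margin $\gamma$ has a consistent vector in the first net with $2^{-k}<\gamma$. Hence there are at most $2(6/\gamma)^n$ mistakes.

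Our main result excludes any polynomial replacement for this algorithm.

**Theorem 1 (Price of invariance).** *There are absolute constants $\gamma,c>0$ such that, for all sufficiently large $n$, every online algorithm that is invariant at margin $\gamma$ makes at least $2^{cn^{1/4}}$ updates in some run on a sample with margin $\gamma$. If the algorithm is mistake-driven, it makes that many mistakes.*

The inputs in the proof lie in $\{\pm1/\sqrt n\}^n$. We have not optimized the constants, and take $\gamma=10^{-27}$ and $c=10^{-5}$.

## 3. Graded Compression Schemes

Let $Q=\{-1,+1\}^n$ with the uniform probability measure $\mu$. We identify $u\in Q$ with the example $(u_1u/\sqrt n,\,u_1)$. Then $u$ and $-u$ are the same input with opposite labels, so no state accepts both. A subset of $Q$ is *admissible* if it has margin $\gamma$, that is, if some unit vector $w$ has $\langle w,u\rangle\ge\gamma\sqrt n$ for all its members. Labels will not appear again, and $x,y$ now denote points of $\mathbb R^n$.

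### 3.1. From Online Algorithms to Ranks

**Definition 4 (Graded scheme).** Consider states each of which accepts a subset of $Q$ containing no pair $u,-u$. A *graded scheme of height $M$* assigns a state $F(S)$ to each admissible set $S$, subject to two conditions.

- **(G1)** $F(S)$ accepts $S$. If $S'\supseteq S$ is admissible and $F(S)$ accepts $S'$, then $F(S')=F(S)$.
- **(G2)** For each admissible $C$, the states $F(S)$ with $S\subseteq C$ can be given *ranks* in $\{0,\dots,M\}$ such that $F(S)$ has smaller rank than $F(S')$ whenever $S\subseteq S'\subseteq C$ and $F(S)\neq F(S')$.

We write $r_C(S)$ for the rank of $F(S)$. It is nondecreasing in $S$, and nested sets of equal rank have the same state.

Condition (G1) is the locality axiom of LP-type problems and violator spaces (Sharir and Welzl, 1992; Gärtner et al., 2008). The ranks belonging to different sets $C$ need not be related.

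**Lemma 1 (Online algorithm to graded scheme).** *An invariant algorithm with update bound $M$ defines a graded scheme of height $M$.*

*Proof.* Any run on an admissible set $S$ can be continued to convergence by presenting examples that are not accepted. Let $F(S)$ be the common last state. If $F(S)$ accepts $S'\supseteq S$, a converged run on $S$ is also a converged run on $S'$. This gives (G1).

Define the rank of a state as the largest number of updates in a run on $C$ that ends in it. Let $S\subseteq S'\subseteq C$ with $F(S)\ne F(S')$. Continuing a converged run on $S$ gives a sequence from $S'$ that leads from $F(S)$ to $F(S')$ and contains an update. Append this sequence to a run attaining the rank of $F(S)$. This gives (G2). □

**Lemma 2 (Compression sets).** *In a graded scheme of height $M$, every admissible $S$ has a subset $B(S)$ with $|B(S)|\le M$ and $F(B(S))=F(S)$.*

*Proof.* Start with $B=\emptyset$ and repeatedly add an element of $S$ that $F(B)$ does not accept. Each addition changes the state, and so increases $r_S$. After at most $M$ additions $F(B)$ accepts $S$, and (G1) applies. □

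We fix one choice of $B(S)$ for every $S$.

### 3.2. Voting

Fix an admissible $C$ and write $r=r_C$. For $S\subseteq C$ let $\overline S$ be the set of elements of $C$ accepted by $F(S)$. By (G1), $r(\overline S)=r(S)$. The next lemma replaces a random set by a fixed set of no greater rank.

**Lemma 3 (Vote).** *Let $0<p\le(M+1)^{-2}$. Let $A$ be a random subset of $C$, and let $k$ be the smallest of the most probable values of $r(A)$. There is a set $V=\operatorname{vote}(A)\subseteq C$ such that:*

1. *$r(V)\le k$;*
2. *for each $u\in C\setminus V$, the event $\{r(A)=k,\ u\notin A\}$ has probability greater than $p$;*
3. *if $r(V)=k$, the event $\{r(A)=k,\ A\subseteq V\}$ has probability at least $p$.*

*Proof.* Put
$$S=\{u\in C:\ \mathbf P(r(A)=k,\ u\notin A)\le p\},\qquad V=\overline S .$$
Claim 2 holds because $S\subseteq V$. The event $\{r(A)=k,\ B(S)\subseteq A\}$ has probability at least $1/(M+1)-Mp\ge p$. In particular it is nonempty, so $r(V)=r(B(S))\le k$. If equality holds, then on this event $F(A)=F(B(S))=F(S)$, and hence $A\subseteq V$. □

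We call the vote *tight* if $r(V)=k$. A tight vote contains the whole union of a substantial fraction of the sets $A$. This allows sets to grow while their rank does not.

## 4. Extending Sets of Low Rank

In this section and the next, $n$ is sufficiently large and
$$a=10^{-5},\qquad J=\lfloor10^{-4}n^{1/4}\rfloor,\qquad\text{so that}\quad J^2\le10^{-3}a\sqrt n. \tag{1}$$
The letter $g$ denotes a standard Gaussian vector in $\mathbb R^n$, and KL denotes relative entropy in natural units.

**Theorem 2 (Extension).** *Consider a graded scheme with $(M+1)^2\le2^J$, an admissible set $C$, a subset $D\subseteq C$ and a number $\ell\ge r_C(\emptyset)$. Call $y\in\mathbb R^n$ good if*
$$r_C\big(\{u\in D:\ \langle y,u\rangle\ge an/2\}\big)\le\ell .$$
*Let $\eta$ be the probability that $g+au$ is not good, where $u\sim\mu$ is independent of $g$. Then some $V\subseteq C$ satisfies*
$$r_C(V)\le\ell\qquad\text{and}\qquad\mu(D\setminus V)\le e^{-a^2n}+2\eta .$$

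We construct $V$ by a long sequence of votes. An example $u\notin V$ can be traced back through the votes along a path in $\mathbb R^n$. All but $M$ votes on the path are tight, and a tight vote lets the path advance in almost the direction $u$, provided that the current position reveals little about $u$.

To ensure this we add noise at all dyadic time scales. That idea comes from the private counters of Dwork et al. (2010) and Chan et al. (2011). Absorbing an accumulated displacement in fresh Gaussian noise is familiar from Feldman et al. (2018).

*Proof.* **Step 1: the construction.** Put $p=2^{-J}$, $T=J2^J$ and $\delta=a/T$. For $1\le t<T$ let $j(t)$ be the largest $j\le J$ such that $2^j$ divides $t$, and set
$$\sigma_t=\frac{2^{j(t)}\sqrt J}{2T}.$$
At most $T/2^j$ indices have $j(t)=j$. Therefore $\sum_{t<T}\sigma_t^2\le1/2$ and $\sum_{t<T}\sigma_t\le J^{3/2}$. Choose $\sigma_T\in(0,1]$ so that $\sum_{t\le T}\sigma_t^2=1$.

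For $x\in\mathbb R^n$ let $A_T(x)$ be the set $\{u\in D:\langle x,u\rangle\ge3an/4\}$ if this set has rank at most $\ell$, and let it be empty otherwise. For $t=T,\dots,1$ define
$$A'_t(x)=\operatorname{vote}\big(A_t(x+\sigma_tg)\big),\qquad A_{t-1}(x)=\operatorname{vote}\big(A'_t(x+\delta u')\big),$$
where $u'\sim\mu$. These are Borel functions of $x$ with finitely many values. By Lemma 3 all their values have rank at most $\ell$. We take $V=A_0(0)$.

Let $W$ consist of those $u\in D\setminus V$ for which $g+au$ is good with probability at least $1/2$. By Markov's inequality, $\mu(D\setminus V)\le\mu(W)+2\eta$. Suppose, for a contradiction, that $\mu(W)>e^{-a^2n}$, and draw $U$ uniformly from $W$.

**Step 2: the path.** We construct points $X_0=0,X_1,\dots,X_T$ such that
$$U\notin A_t(X_t)\quad\text{for all }t. \tag{2}$$
Given $X_{t-1}=x$, first choose a direction $U_t\in Q$ as follows, breaking ties in a fixed way.

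- If the vote defining $A_{t-1}(x)$ is tight, let $P_t(x)\subseteq Q$ be the event in claim 3 of Lemma 3. Take for $U_t$ a point of $P_t(x)$ nearest to $U$. Note that $P_t(x)$ does not depend on $U$ and has measure at least $p$.
- Otherwise take for $U_t$ a point of the event in claim 2 for $u=U$.

In both cases $Y_t=x+\delta U_t$ satisfies $U\notin A'_t(Y_t)$. Next draw $\xi_t$ from the standard Gaussian distribution conditioned on the event in claim 2, for $u=U$ and the vote defining $A'_t(Y_t)$. Put $X_t=Y_t+\sigma_t\xi_t$. This preserves (2), and given $U$ the sequence $(X_t)$ is a Markov chain.

The ranks of $A_0(X_0),A'_1(Y_1),A_1(X_1),\dots$ are nondecreasing, and they increase at every vote that is not tight. Hence the second choice of $U_t$ occurs at most $M$ times.

Given the past, the law of $\xi_t$ has relative entropy at most $\log(1/p)\le J$ with respect to the standard Gaussian. By Theorem 5 in Appendix A we can draw, together with $\xi_t$, a vector $g_t$ that is standard Gaussian given the past and satisfies
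$$\mathbf E\big[\|\xi_t-g_t\|^2\mid\text{past}\big]\le2J. \tag{3}$$
The vectors $g_1,\dots,g_T$ are then independent of each other and of $U$.

**Step 3: the position reveals little.** We show that for $0\le t<T$,
$$\mathbf E\,\mathrm{KL}\big(\mathrm{Law}(U\mid X_t)\,\|\,\mu\big)\le34a^2n. \tag{4}$$

Consider a block of times $(s,s']$ with $s'=s+2^j<T$, where $j\le J$ and $2^j$ divides $s$. Condition on $U$ and $X_s$, and write
$$X_{s'}-X_s=\Gamma+\Delta+\sigma_{s'}\xi_{s'},$$
where
$$\Gamma=\sum_{s<i<s'}\sigma_ig_i,\qquad\Delta=\delta\sum_{s<i\le s'}U_i+\sum_{s<i<s'}\sigma_i(\xi_i-g_i).$$
We have $\sum_{s<i<s'}2^{j(i)}=j2^{j-1}$. Minkowski's inequality, (3) and (1) therefore give
$$\big(\mathbf E\|\Delta\|^2\big)^{1/2}\le\frac{2^j}{T}\Big(a\sqrt n+\frac{J^2}2\Big)\le\frac{2^{j+1}a\sqrt n}{T}.$$
Since $\sigma_{s'}\ge2^j\sqrt J/(2T)$, it follows that $\mathbf E\|\Delta\|^2/\sigma_{s'}^2\le16a^2n/J$.

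Now condition on everything that precedes $\xi_{s'}$, which fixes $\Gamma$ and $\Delta$. By (10), the law of the increment has relative entropy at most $2J+\|\Delta\|^2/\sigma_{s'}^2$ with respect to $N(\Gamma,\sigma_{s'}^2I)$. We average over this conditioning, using the joint convexity of relative entropy and the fact that $\Gamma$ is Gaussian. This gives
$$\mathrm{KL}\Big(\mathrm{Law}(X_{s'}-X_s\mid U,X_s)\,\Big\|\,N\Big(0,\sum_{s<i\le s'}\sigma_i^2I\Big)\Big)\le2J+\frac{16a^2n}J .$$

The interval $(0,t]$ splits into at most $2J$ such blocks: fewer than $J$ of length $2^J$, followed by at most $J$ of decreasing dyadic lengths. Let $\nu_t=N(0,\sum_{i\le t}\sigma_i^2I)$, a point mass if $t=0$. The chain rule and data processing yield
$$\mathrm{KL}\big(\mathrm{Law}(X_t\mid U)\,\|\,\nu_t\big)\le4J^2+32a^2n .$$
Moreover $\mathrm{KL}(\mathrm{Law}(U)\|\mu)\le a^2n$. Thus the law of $(U,X_t)$ has relative entropy at most $34a^2n$ with respect to $\mu\otimes\nu_t$. The chain rule in the other order gives (4).

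**Step 4: the end of the path.** Let $I_t$ indicate that the vote defining $A_{t-1}(X_{t-1})$ is tight. Apply Theorem 6 conditionally on $X_{t-1}$, with the set $P_t(X_{t-1})$. By (4) and Jensen's inequality, the Hamming distance $d_H$ satisfies
$$\mathbf E\big[I_t\,d_H(U_t,U)\big]\le\sqrt{17}\,an+\sqrt{nJ/2}\le5an .$$
As $\|U_t-U\|^2=4d_H(U_t,U)$, we get $\mathbf E[I_t\|U_t-U\|]\le\sqrt{20an}$. In each of the at most $M$ steps with $I_t=0$ we have $\|U_t-U\|\le2\sqrt n$.

The vector $g^*=\sum_{t\le T}\sigma_tg_t$ is standard Gaussian and independent of $U$, and
$$X_T-(g^*+aU)=\delta\sum_{t\le T}(U_t-U)+\sum_{t\le T}\sigma_t(\xi_t-g_t).$$
Using (1), (3) and $M/T\le1/J$, we obtain
$$\mathbf E\|X_T-(g^*+aU)\|\le\Big(\sqrt{20a}+\frac2J\Big)a\sqrt n+3J^2\le\frac{a\sqrt n}{50}.$$
Hence, with probability at least $1/2-1/10-o(1)$, the point $y=g^*+aU$ is good and
$$\|X_T-y\|\le a\sqrt n/5,\qquad\langle g^*,U\rangle\ge-an/20 .$$

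On this event every $u\in D$ with $\langle X_T,u\rangle\ge3an/4$ has $\langle y,u\rangle\ge an/2$. The set of these $u$ therefore has rank at most $\ell$ and equals $A_T(X_T)$. It contains $U$, because
$$\langle X_T,U\rangle\ge an-an/20-an/5=3an/4 .$$
This contradicts (2). □

## 5. Lower Bounds on the Height

Theorem 2 works inside one admissible set, and the examples it omits depend on that set. We first replace these exceptions by a single small subset of $Q$, and then compare the states of different admissible sets.

Fix a graded scheme with $(M+1)^2\le2^J$, so that $M=e^{o(n)}$. Put
$$\theta=\frac a{20},\quad\rho=\frac a{50},\quad\beta=\frac{a^2}{400},\qquad\tau_3=\frac{\theta a}2,\quad\tau_2=\frac{\tau_3}2,\quad\tau_1=\frac{\rho\tau_2}2,\quad\tau_0=\frac{\rho\tau_1}2 .$$
Define
$$H_i(x)=\{u\in Q:\ \langle x,u\rangle\ge\tau_in\}\quad\text{if }\|x\|\le2\sqrt n,$$
and $H_i(x)=\emptyset$ otherwise. These sets have margin $\tau_0/2\ge\gamma$ and are therefore admissible. We write $r_v$ for the rank function of $H_0(v)$.

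### 5.1. Removing the Exceptional Examples

A *correlated pair* is a pair distributed as $(v,w)$, where $w$ is standard Gaussian and $v=\rho w+\sqrt{1-\rho^2}\,g$ with $g$ independent of $w$. Its law is symmetric in $v$ and $w$.

**Lemma 4 (Transfer).** *Let $(v,w)$ be a correlated pair and $i\in\{1,2\}$. If $B\subseteq H_i(w)$ is determined by $w$ and $|B|\le M$, then $B\subseteq H_{i-1}(v)$ with probability $1-o(1)$.*

*Proof.* Given $w$, each $\langle v,b\rangle$ with $b\in B$ is Gaussian with mean at least $2\tau_{i-1}n$ and variance at most $n$. The failure probability is at most $Me^{-\tau_{i-1}^2n/2}+e^{-n/2}$. □

**Lemma 5 (Pruning).** *Every $G\subseteq Q$ has a subset $G'$ with $\mu(G\setminus G')\le e^{-\beta n}$ and the following property. For a correlated pair $(v,w)$, with probability $1-o(1)$ uniformly in $G$, the set $B_w=B(G'\cap H_1(w))$ satisfies*
$$B_w\subseteq H_0(v)\qquad\text{and}\qquad r_v(B_w)\le r_v\big(G\cap H_2(v)\big). \tag{5}$$

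*Proof.* For each $v$ we apply Theorem 2 with
$$C=H_0(v),\qquad D=D_v=G\cap H_0(v),\qquad\ell=\ell_v=r_v(G\cap H_2(v)).$$
Let $V_v$ be a subset of $C$ of rank at most $\ell_v$ that minimizes $\mu(D_v\setminus V_v)$, with ties broken in a fixed way.

To bound the average of $\eta$, let $y=g+au$ be independent of $v$. Put $x=v+\theta y$ and $B=B(G\cap H_3(x))$. We claim that $y$ is good whenever
$$\|x\|\le2\sqrt n\qquad\text{and}\qquad\langle y,b\rangle\le an/4\ \text{ for all }b\in B. \tag{6}$$
This is trivial if $\|v\|>2\sqrt n$, since then $C$ is empty. Otherwise (6) gives $\langle v,b\rangle\ge\tau_3n-\theta an/4=\tau_2n$ for $b\in B$. Thus $B\subseteq G\cap H_2(v)$ and $r_v(B)\le\ell_v$. Every $u'\in D_v$ with $\langle y,u'\rangle\ge an/2$ lies in $G\cap H_3(x)$, and so is accepted by $F(B)$. The set of these $u'$ is contained in $\overline B$, which proves the claim.

The set $B$ depends only on $x$. If $x$ were standard Gaussian and independent of $y$, then (6) would fail with probability at most
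$$e^{-n/2}+Me^{-a^2n/33}\le e^{-10\beta n}.$$
Relative to that law, the true law of $(x,y)$ has a density with second moment
$$\mathbf Ee^{\theta^2\|y\|^2}\le e^{2\theta^2a^2n}(1-4\theta^2)^{-n/2}\le e^{3\theta^2n}=e^{3\beta n}.$$
By (8), condition (6) fails with probability at most $e^{-7\beta n/2}$. Theorem 2 now gives
$$\mathbf E\,\mu(D_v\setminus V_v)\le e^{-a^2n}+2e^{-7\beta n/2}\le e^{-3\beta n}.$$
Define
$$G'=\{u\in G:\ \mathbf P(u\in D_v\setminus V_v)\le e^{-2\beta n}\}.$$
Markov's inequality shows that $\mu(G\setminus G')\le e^{-\beta n}$.

Finally, fix $w$ with $\|w\|\le2\sqrt n$; otherwise $B_w$ is empty. By (9), the conditional law of $v$ has a density with respect to $N(0,I)$ whose second moment is at most $e^{5\rho^2n}\le e^{\beta n}$. By (8), each $b\in B_w$ lies in $D_v\setminus V_v$ with conditional probability at most $e^{-\beta n/2}$. Also $B_w\subseteq D_v$ with probability $1-o(1)$, by Lemma 4. Since $|B_w|\le M$, we have $B_w\subseteq V_v$ with probability $1-o(1)$, and this implies (5). □

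### 5.2. The Main Bound

**Theorem 3 (Height of graded schemes).** *For all sufficiently large $n$, every graded scheme has $(M+1)^2>2^J$. In particular $M\ge2^{cn^{1/4}}$.*

*Proof.* Suppose that $(M+1)^2\le2^J$. Put $G_0=Q$, and obtain $G_{i+1}$ from $G_i$ by Lemma 5. For each $v$ the sets $G_i\cap H_2(v)$ decrease, so their state changes at most $M$ times. Hence there is an $i<100(M+1)$ such that $G=G_i$ and $G'=G_{i+1}$ satisfy
$$F(G\cap H_2(v))=F(G'\cap H_2(v)) \tag{7}$$
with probability at least $0.99$ over a standard Gaussian $v$. Moreover,
$$\mu(Q\setminus G')\le100(M+1)e^{-\beta n}.$$

For a correlated pair $(v,w)$ put
$$B^*_v=B(G'\cap H_2(v)),\qquad B_w=B(G'\cap H_1(w)).$$
With probability at least $0.98$ we have (5), (7) and, by Lemma 4, $B^*_v\subseteq G'\cap H_1(w)$. On this event $F(B_w)$ accepts $B^*_v$, so $F(B^*_v\cup B_w)=F(B_w)$. Both sets lie in $H_0(v)$, and
$$r_v(B^*_v)\le r_v(B^*_v\cup B_w)=r_v(B_w)\le r_v(G\cap H_2(v))=r_v(B^*_v).$$
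Equality holds throughout, and (G2) gives $F(B^*_v)=F(B_w)$.

Now take independent standard Gaussian vectors $v,v',g$, and put
$$w_\pm=\pm\rho v+\rho v'+\sqrt{1-2\rho^2}\,g .$$
Each of $(v,w_+)$, $(v',w_+)$, $(v',w_-)$ and $(-v,w_-)$ is a correlated pair. Therefore $F(B^*_v)=F(B^*_{-v})$ with probability at least $0.92$. Fix such a $v$ that also satisfies $\|v\|\le2\sqrt n$ and $\|v\|_1\ge n/2$, as is the case with probability $1-o(1)$. A single state then accepts both $G'\cap H_2(v)$ and $G'\cap(-H_2(v))$.

It remains to see that $H_2(v)$ is much larger than $Q\setminus G'$. Give $u\in Q$ independent coordinates with means $3\tau_2\operatorname{sign}(v_i)$. Then $\langle v,u\rangle$ has mean at least $3\tau_2n/2$ and variance at most $4n$, so $u\in H_2(v)$ with probability at least $1/2$. The density of this law with respect to $\mu$ has second moment at most $(1+9\tau_2^2)^n$. Since $9\tau_2^2<\beta$, inequality (8) gives
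$$\mu(H_2(v))\ge\tfrac14e^{-9\tau_2^2n}>2\mu(Q\setminus G').$$
Hence some $u\in H_2(v)$ has both $u\in G'$ and $-u\in G'$. One state accepts $u$ and $-u$, which is impossible. □

*Proof of Theorem 1.* If the number of updates is unbounded there is nothing to prove. Otherwise let $M$ be its maximum, and apply Lemma 1 and Theorem 3. □

### 5.3. Regularized Learning Algorithms

The SVM obtains its invariance by minimizing a penalty over the consistent classifiers. One might try to round such a penalty to a few levels, so that the solution seldom changes. Theorem 3 shows that no hypothesis space and penalty can combine few levels with few ties.

**Theorem 4 (Values and ties).** *Let $\Phi$ be a real function on an arbitrary set of classifiers. Suppose that, for every sample $S$ with margin $\gamma$,*

1. *the minimum of $\Phi$ over the classifiers consistent with $S$ is attained, by at most $N$ classifiers;*
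2. *this minimum takes at most $L$ different values on the subsets of $S$.*

*Then $LN\ge2^{cn^{1/4}}$ for all sufficiently large $n$.*

*Proof.* Let the state $F(S)$ be the set of all minimizers, and let it accept the examples that all of them classify correctly. Then (G1) holds. When $S$ grows and the state changes, either the minimum increases, or it stays the same and the number of minimizers decreases. Ordering the states by these two quantities gives (G2) with at most $LN$ ranks. Apply Theorem 3. □

## 6. Conclusions

The dependence of the perceptron on its training sequence cannot be removed at polynomial cost. At a fixed small margin, the best mistake bound of a mistake-driven algorithm is constant. If the algorithm must also be invariant, the best bound lies between $2^{\Omega(n^{1/4})}$ and $2^{O(n)}$.

We have not closed this gap. The exponent $1/4$ comes from the displacement, of order $J^2$, that the conditioned noise accumulates over the $J$ scales in Theorem 2. Our proof also needs a small constant margin, and says nothing about margins close to one.

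Finally, Definition 3 requires the final state to be independent of the order. This is the natural requirement in the model of Graepel et al. (2005), where the state is the hypothesis. An algorithm could instead keep order-dependent memory and make only its classifier invariant. Theorem 4 excludes one natural way of building such an algorithm with few mistakes, but the general case remains open.

## Appendix

## A. Basic Results

### A.1. Tail Bounds and Change of Measure

A standard Gaussian vector satisfies $\mathbf P(\|g\|>2\sqrt n)\le e^{-n/2}$. For fixed $b\in Q$, independent $u\sim\mu$, and $s,\lambda\ge0$, the Chernoff bound gives
$$\mathbf P\big(\langle g+\lambda u,b\rangle>s\big)\le\exp\Big(-\frac{s^2}{2(1+\lambda^2)n}\Big).$$
If $\mathbf P_1$ has density $f$ with respect to $\mathbf P_0$, the Cauchy–Schwarz inequality gives
$$\mathbf P_1(E)^2\le\mathbf E_0[f^2]\;\mathbf P_0(E) \tag{8}$$
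for every event $E$. For $\mathbf P_0=N(0,I)$ and $\mathbf P_1=N(m,(1-\lambda^2)I)$ with $0\le\lambda<1$, direct integration gives
$$\mathbf E_0[f^2]=(1-\lambda^4)^{-n/2}\exp\Big(\frac{\|m\|^2}{1+\lambda^2}\Big). \tag{9}$$

### A.2. Transportation Inequalities

**Theorem 5 (Talagrand, 1996).** *If the law of $\xi$ has relative entropy $K$ with respect to $N(0,I)$, then $\xi$ can be coupled with a standard Gaussian vector $g$ so that $\mathbf E\|\xi-g\|^2\le2K$.*

The coupling is obtained by monotone rearrangement of one coordinate at a time, so it depends measurably on parameters. The theorem implies $\|\mathbf E\xi\|^2\le2K$. Hence, for a fixed vector $e$,
$$\mathrm{KL}\big(\mathrm{Law}(\xi+e)\,\|\,N(0,I)\big)=K+\langle\mathbf E\xi,e\rangle+\tfrac12\|e\|^2\le2K+\|e\|^2. \tag{10}$$

**Theorem 6 (Marton, 1986).** *Every probability measure $\nu$ on $Q$ can be coupled with $\mu$ at expected Hamming distance at most $\sqrt{n\,\mathrm{KL}(\nu\|\mu)/2}$. Consequently, for every nonempty $P\subseteq Q$,*
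$$\mathbf E_{u\sim\nu}\,d_H(u,P)\le\sqrt{\frac n2\,\mathrm{KL}(\nu\|\mu)}+\sqrt{\frac n2\log\frac1{\mu(P)}} .$$

The second statement follows by applying the first to $\nu$ and to $\mu$ conditioned on $P$.
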